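# A Short Convergence Proof for the Wang–Zhou Scheme for Equilibrium, Variational Inequality, and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou proved strong convergence of a shrinking projection scheme for finitely many closed quasi-$\phi$-nonexpansive mappings, monotone equilibrium problems, and continuous monotone variational inequalities having a common solution. Their setting is a uniformly smooth, strictly convex Banach space with the Kadec–Klee property. We give a short, self-contained proof based on one elementary inequality, used twice. No modulus of convexity or smoothness enters, so it suffices that the space be reflexive and that it and its dual be strictly convex with the Kadec–Klee property. The usual conditions (A1)–(A4) on the bifunctions also suffice, without the extra continuity assumed by Wang and Zhou.

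## 1. Introduction

Let $E$ be a real smooth Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. For $x\in E$, let $Jx\in E^*$ be the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E. \tag{1.1}$$

When $\phi(\cdot,x)$ has a unique minimizer on a set $K$, that point is the *generalized projection* $\Pi_Kx$.

Write $F(T)$ for the fixed point set of a mapping $T$. We call $T:C\to C$ *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in C$. We call $T$ *closed* if $x_n\to x$ and $Tx_n\to u$ imply $Tx=u$.

For $f:C\times C\to\mathbb R$, let $\mathrm{EP}(f)=\{p\in C: f(p,y)\ge0\ \forall y\in C\}$. The customary hypotheses are that, for all $x,y,z\in C$,

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
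- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

For $A:C\to E^*$, let $\mathrm{VI}(C,A)=\{p\in C:\langle y-p,Ap\rangle\ge0\ \forall y\in C\}$. The mapping $A$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$.

In 2008, Takahashi, Takeuchi, and Kubota [1] introduced the shrinking projection method in Hilbert spaces. Qin, Cho, and Kang [2] and Zegeye and Shahzad [3] studied Banach space versions in which several mappings are averaged in $E^*$. Building on [2, 3], Wang and Zhou [4] took finite families $\{S_i\}_{i=1}^{N_1}$, $\{f_i\}_{i=1}^{N_2}$, $\{A_i\}_{i=1}^{N_3}$ and numbers $r_{1,i},r_{2,i}>0$. They defined the resolvents

$$T_{r_{1,i}}x=\Big\{z\in C: f_i(z,y)+\frac1{r_{1,i}}\langle y-z,Jz-Jx\rangle\ge0\ \ \forall y\in C\Big\}, \tag{1.2}$$

$$F_{r_{2,i}}x=\Big\{z\in C: \langle y-z,A_iz\rangle+\frac1{r_{2,i}}\langle y-z,Jz-Jx\rangle\ge0\ \ \forall y\in C\Big\}, \tag{1.3}$$

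and, starting from any $x_1\in C$, the iteration

$$\begin{gathered}
y_n=J^{-1}\Big(\alpha_0Jx_n+\alpha_1\sum_{i=1}^{N_1}\lambda_{1,i}JS_ix_n+\alpha_2\sum_{i=1}^{N_2}\lambda_{2,i}JT_{r_{1,i}}x_n+\alpha_3\sum_{i=1}^{N_3}\lambda_{3,i}JF_{r_{2,i}}x_n\Big),\\
C_n=\{v\in C:\phi(v,y_n)\le\phi(v,x_n)\},\qquad D_n=\bigcap_{i=1}^nC_i,\qquad x_{n+1}=\Pi_{D_n}x_1 .
\end{gathered} \tag{1.4}$$

Their Theorem 3.1 states that $\{x_n\}$ converges strongly to the generalized projection of $x_1$ onto the common solution set, assumed nonempty. There $E$ is uniformly smooth and strictly convex with the Kadec–Klee property, the $S_i$ are closed and quasi-$\phi$-nonexpansive, and the $A_i$ are continuous and monotone. The $f_i$ satisfy (A1), (A2), (A4), and the following strengthening of (A3):

- (A3′) $f(\cdot,y)$ is continuous for every $y\in C$.

The definition of $\phi$ is misprinted in [4]; formula (1.1) is the one used in its computations.

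Short arguments are known when each mapping contributes its own half-space. Kimura and Takahashi [5] obtain the limit, without uniform smoothness, from the convergence of projections onto nested sets. Bauschke, Chen, and Wang [6] treat a single mapping in finite dimensions. In (1.4), however, the half-space depends only on the average $y_n$, and convergence of each term must be recovered from convergence of the average. In [4] this is done with Xu's uniform convexity inequality [7] in $E^*$. The recent papers [8, 9] on related schemes also use a modulus of uniform convexity at this step.

In this paper we avoid that estimate by observing that $\phi(v,u)-\phi(p,u)$ is an affine function of $Ju$, so it commutes with the averaging in (1.4). This gives inequality (3.1) below. One choice of $v$ in (3.1) shows that the scheme is well defined, and a second shows that its limit is a common solution.

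The ingredients have precedents. The identity behind (3.1) is a form of the Bregman variance decomposition (see [10, Lemma 5]), and dual averages of Bregman strongly nonexpansive operators are studied in [11]. Passing to the intersection of the nested sets follows [5], and testing the half-spaces at the limit point also appears in [6]. Our contribution is to combine these into a direct proof for (1.4). Every lemma is proved below from textbook functional analysis and the minimax theorem for matrices.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A Banach space has the *Kadec–Klee property* if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$. From now on we assume:

> **(H)** $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec–Klee property.

The spaces of [4] satisfy (H), since a uniformly smooth space is reflexive and has a uniformly convex dual. Under (H), the space $E$ is smooth and $J:E\to E^*$ is a bijection. See [12] for these standard facts.

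Expanding (1.1) gives $\phi(a,b)\ge(\|a\|-\|b\|)^2$ and

$$\phi(a,c)=\phi(a,b)+\phi(b,c)+2\langle a-b,Jb-Jc\rangle, \tag{2.1}$$

$$\phi(a,b)+\phi(b,a)=2\langle a-b,Ja-Jb\rangle. \tag{2.2}$$

The function $\phi(\cdot,b)$ is strictly convex and nonnegative, so it vanishes only at $b$.

The set $\{v\in C:\phi(v,y)\le\phi(v,x)\}$ is closed and convex, because its defining inequality is affine in $v$. If $T$ is quasi-$\phi$-nonexpansive, then $F(T)=\bigcap_{x\in C}\{v\in C:\phi(v,Tx)\le\phi(v,x)\}$ (take $x=v$ for the inclusion $\supset$). Hence $F(T)$ is closed and convex too.

The first lemma is the nested case of the convergence theorem for generalized projections [13], stated so that it applies to both $E$ and $E^*$.

**Lemma 2.1.** *Let $X$ be a reflexive, strictly convex Banach space with the Kadec–Klee property, let $\xi\in X^*$, and put $h(z)=\|z\|^2-2\langle z,\xi\rangle$. Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $X$ with nonempty intersection $K$. Then $h$ has a unique minimizer $q$ on $K$. If $z_n\in K_n$ and $\limsup_n h(z_n)\le h(q)$, then $z_n\to q$.*

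*Proof.* The function $h$ is coercive, strictly convex and weakly lower semicontinuous. Hence $q$ exists and is unique, and $\{z_n\}$ is bounded. Any weak subsequential limit $z$ of $\{z_n\}$ lies in every $K_m$ and satisfies $h(z)\le h(q)$, so $z=q$. Thus $z_n\rightharpoonup q$, and the hypothesis becomes $\limsup_n\|z_n\|^2\le\|q\|^2$. Therefore $\|z_n\|\to\|q\|$, and the Kadec–Klee property gives $z_n\to q$. $\square$

With $X=E$ and $\xi=Jx$ we have $h=\phi(\cdot,x)-\|x\|^2$. In particular, $\Pi_Kx$ exists for every nonempty closed convex $K\subset E$.

**Lemma 2.2.** *For $a\in E$ and $\{z_n\}\subset E$,*

$$z_n\to a\iff\phi(a,z_n)\to0\iff Jz_n\to Ja .$$

*In particular, $J$ and $\phi$ are continuous.*

*Proof.* If $z_n\to a$, then $\{Jz_n\}$ is bounded, and (2.2) gives $\phi(a,z_n)\to0$.

If $\phi(a,z_n)\to0$, apply Lemma 2.1 with $K_n=X=E^*$ and $\xi=a$. Here $h(Jz)=\phi(a,z)-\|a\|^2$, with minimizer $Ja$, so $Jz_n\to Ja$.

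If $Jz_n\to Ja$, then $\{z_n\}$ is bounded, and (2.2) gives $\phi(z_n,a)\to0$. Lemma 2.1 with $K_n=X=E$ and $\xi=Ja$ gives $z_n\to a$. $\square$

The next lemma is essentially known [14]. Its existence part serves only to show that (1.2) and (1.3) define mappings, and follows the classical pattern of Minty [15] and Blum and Oettli [16]. We use von Neumann's minimax theorem [17]: for a real $m\times m$ matrix $G$ and the simplex $\Delta$ of probability vectors in $\mathbb R^m$,

$$\min_{\lambda\in\Delta}\max_{\mu\in\Delta}\mu^{\top}G\lambda=\max_{\mu\in\Delta}\min_{\lambda\in\Delta}\mu^{\top}G\lambda .$$

**Lemma 2.3.** *Let $f$ satisfy (A1)–(A4) and let $r>0$. For each $x\in E$ there is exactly one $z=:Tx\in C$ with*

$$rf(z,y)+\langle y-z,Jz-Jx\rangle\ge0\qquad\forall y\in C. \tag{2.3}$$

*The mapping $T$ is closed, $F(T)=\mathrm{EP}(f)$, and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in F(T)$ and $x\in E$.*

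*Proof. Existence.* For $y,z\in C$ put $g(y,z)=2rf(y,z)+\phi(z,x)-\phi(y,x)$. By (A4), $f(y,\cdot)$ has a continuous affine minorant, so $g(y,\cdot)$ is convex, lower semicontinuous and coercive. Hence each set $K(y)=\{z\in C:g(y,z)\le0\}$ is weakly compact.

Given $y_1,\dots,y_m\in C$, let $G=(g(y_i,y_j))$. By (A2), $\mu^\top G\mu\le0$ for all $\mu\in\Delta$, so the minimax theorem gives $\lambda\in\Delta$ with $\sum_j\lambda_jg(y_i,y_j)\le0$ for every $i$. By convexity, $\sum_j\lambda_jy_j\in\bigcap_iK(y_i)$. Compactness now gives a point $z\in\bigcap_{y\in C}K(y)$.

Fix $y\in C$ and put $y_t=z+t(y-z)$ for $0<t<1$. From $z\in K(y_t)$ and (2.1),

$$2rf(y_t,z)\le\phi(y_t,x)-\phi(z,x)\le2t\langle y-z,Jy_t-Jx\rangle .$$

Therefore, by (A1) and (A4),

$$0\le rtf(y_t,y)+r(1-t)f(y_t,z)\le t\big[rf(y_t,y)+(1-t)\langle y-z,Jy_t-Jx\rangle\big].$$

Divide by $t$ and let $t\downarrow0$. Condition (A3) and the continuity of $J$ give (2.3).

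*The remaining assertions.* Let $z,z'$ solve (2.3) for $x,x'$, respectively. Test each inequality at the other solution and add. By (A2),

$$\langle z-z',Jz-Jz'\rangle\le\langle z-z',Jx-Jx'\rangle. \tag{2.4}$$

By (2.2), the left side is positive unless $z=z'$. Taking $x=x'$ thus proves uniqueness. If $x_n\to x$ and $Tx_n\to u$, passing to the limit in (2.4) gives $\langle u-Tx,Ju-JTx\rangle\le0$, so $u=Tx$. Setting $z=x$ in (2.3) shows that $F(T)=\mathrm{EP}(f)$. Finally, for $x'=z'=p\in F(T)$, inequality (2.4) reads $\langle p-z,Jz-Jx\rangle\ge0$, and (2.1) gives $\phi(p,z)\le\phi(p,x)$. $\square$

*Remark 2.4.* If $A:C\to E^*$ is continuous and monotone, then $f(z,y)=\langle y-z,Az\rangle$ satisfies (A1)–(A4), and $\mathrm{EP}(f)=\mathrm{VI}(C,A)$. Thus Lemma 2.3 covers (1.3) as well as (1.2).

## 3. Main Results

**Theorem 3.1.** *Let $E$ satisfy (H); in particular, $E$ may be any uniformly smooth, strictly convex Banach space with the Kadec–Klee property. Let $C\subset E$ be nonempty, closed and convex. Let $S_1,\dots,S_{N_1}:C\to C$ be closed and quasi-$\phi$-nonexpansive, let $f_1,\dots,f_{N_2}:C\times C\to\mathbb R$ satisfy (A1)–(A4), and let $A_1,\dots,A_{N_3}:C\to E^*$ be continuous and monotone. Suppose that*

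$$\mathcal F=\bigcap_{i=1}^{N_1}F(S_i)\cap\bigcap_{i=1}^{N_2}\mathrm{EP}(f_i)\cap\bigcap_{i=1}^{N_3}\mathrm{VI}(C,A_i)\ne\emptyset .$$

*Let $r_{1,i},r_{2,i},\alpha_j,\lambda_{j,i}$ be positive, with $\sum_{j=0}^3\alpha_j=1$ and $\sum_{i=1}^{N_j}\lambda_{j,i}=1$ for $j=1,2,3$. Then, for every $x_1\in C$, the sequence (1.4) is well defined and converges strongly to $\Pi_{\mathcal F}x_1$.*

*Proof.* List the identity, the $S_i$, and the resolvents (1.2) and (1.3) as $U_0,\dots,U_m:C\to C$. By Lemma 2.3 and Remark 2.4, these mappings are closed and quasi-$\phi$-nonexpansive, and $\mathcal F=\bigcap_kF(U_k)$. Moreover, $Jy_n=\sum_kw_kJU_kx_n$, where the weights $w_k$ (namely $\alpha_0$ and the products $\alpha_j\lambda_{j,i}$) are positive and sum to $1$.

Let $p\in\mathcal F$ and $v\in E$, and suppose that $x_n\in C$ has been defined. The expression $\phi(v,u)-\phi(p,u)=\|v\|^2-\|p\|^2-2\langle v-p,Ju\rangle$ is affine in $Ju$, so

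$$\sum_kw_k\big[\phi(v,U_kx_n)-\phi(p,U_kx_n)\big]=\phi(v,y_n)-\phi(p,y_n).$$

Since $\phi(p,U_kx_n)\le\phi(p,x_n)$, it follows that

$$0\le\sum_kw_k\,\phi(v,U_kx_n)\le\phi(v,y_n)+\phi(p,x_n)-\phi(p,y_n). \tag{3.1}$$

First take $v=y_n$ in (3.1). This gives $p\in C_n$. By induction, every $D_n$ is a closed convex set containing $\mathcal F$, and the sequence is well defined.

Let $D=\bigcap_nD_n\supset\mathcal F$ and $q=\Pi_Dx_1$. Since $x_{n+1}\in D_n$ and $\phi(x_{n+1},x_1)\le\phi(q,x_1)$, Lemma 2.1 gives $x_n\to q$. Since $q\in C_n$, we have $\phi(q,y_n)\le\phi(q,x_n)\to0$, so $y_n\to q$ by Lemma 2.2.

Now take $v=q$ in (3.1). The right side tends to $0+\phi(p,q)-\phi(p,q)=0$. Hence, for every $k$, $\phi(q,U_kx_n)\to0$, that is, $U_kx_n\to q$. As $U_k$ is closed, $U_kq=q$. Thus $q\in\mathcal F$. Since $q$ minimizes $\phi(\cdot,x_1)$ over $D\supset\mathcal F$, we conclude that $q=\Pi_{\mathcal F}x_1$. $\square$

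*Remark 3.2.* Since (A3′) implies (A3), Theorem 3.1 contains [4, Theorem 3.1]. The steps of the two proofs correspond as follows.

- Inequality (3.1) replaces both the Jensen estimate [4, (3.2)] and the uniform convexity argument [4, (3.18)–(3.33)]. Neither Xu's inequality nor uniform continuity of $J$ is needed.
- Lemmas 2.1 and 2.2 replace the successive weak compactness arguments in [4, (3.3)–(3.17)].
- The inclusion $\mathcal F\subset D$ replaces [4, (3.34)–(3.36)]. The variational characterization of $\Pi$ and its Pythagorean inequality are never used.
- Condition (A3′) was introduced in [4] to make the resolvents closed. Inequality (2.4) gives this under (A3).

The same proof allows varying weights and countably many mappings, which may include resolvents.

**Corollary 3.3.** *Let $E$ satisfy (H), and let $C\subset E$ be nonempty, closed and convex. Let $U_1,U_2,\ldots:C\to C$ be closed and quasi-$\phi$-nonexpansive, with $\mathcal F=\bigcap_kF(U_k)\ne\emptyset$. For each $n$, let $(w_{n,k})_k$ be a finitely supported probability vector, and suppose that $\limsup_nw_{n,k}>0$ for every $k$. Starting from $x_1\in C$, put $y_n=J^{-1}\big(\sum_kw_{n,k}JU_kx_n\big)$ and define $C_n$, $D_n$, $x_{n+1}$ as in (1.4). Then $x_n\to\Pi_{\mathcal F}x_1$.*

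*Proof.* Inequality (3.1) holds with $w_{n,k}$ in place of $w_k$. As before, $\mathcal F\subset D$, $x_n\to q=\Pi_Dx_1$, and $w_{n,k}\,\phi(q,U_kx_n)\to0$ for every $k$. Along a subsequence on which $w_{n,k}$ is bounded away from zero, $U_kx_n\to q$, so $U_kq=q$. Hence $q=\Pi_{\mathcal F}x_1$. $\square$

## References

[1] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[2] X. Qin, S. Y. Cho, and S. M. Kang, "Strong convergence of shrinking projection methods for quasi-$\phi$-nonexpansive mappings and equilibrium problems," *Journal of Computational and Applied Mathematics*, vol. 234, pp. 750–760, 2010.

[3] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

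[4] S. Wang and C. Zhou, "New iterative scheme for finite families of equilibrium, variational inequality, and fixed point problems in Banach spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 372975, 2011.

[5] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

[6] H. H. Bauschke, J. Chen, and X. Wang, "A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings," arXiv:1309.6402, 2013.

[7] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[8] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[9] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

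[10] R.-A. Dragomir, M. Even, and H. Hendrikx, "Fast stochastic Bregman gradient methods: sharp analysis and variance reduction," arXiv:2104.09813, 2021.

[11] V. Martín-Márquez, S. Reich, and S. Sabach, "Bregman strongly nonexpansive operators in reflexive Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 400, pp. 597–614, 2013.

[12] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[13] T. Ibaraki, Y. Kimura, and W. Takahashi, "Convergence theorems for generalized projections and maximal monotone operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2003, no. 10, pp. 621–629, 2003.

[14] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

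[16] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[17] J. von Neumann, "Zur Theorie der Gesellschaftsspiele," *Mathematische Annalen*, vol. 100, pp. 295–320, 1928.
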